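# How deep must boosted trees be to survive label noise?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random label noise defeats every convex potential booster that combines real-valued features linearly. The boosters in common use instead combine bounded-depth trees over binary tests, and Long and Servedio left open even the case of depth one. We determine the worst-case error of convex risk minimisation over such ensembles exactly, for every depth $k$, margin $\gamma$, noise rate and differentiable convex potential. Shallow ensembles can misclassify all but an $O(k\gamma)$ fraction of the clean data. For the standard potentials, depth $\Theta(\gamma^{-1}\ln(1/\varepsilon))$ is necessary and sufficient for error $\varepsilon$, whatever the number of features. When $k\gamma$ is small, a single distribution defeats all stopping times, all step sizes and all $\ell_1$ penalties at once.

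## 1 Introduction

Long and Servedio [11] proved that, for every convex potential and every positive rate of symmetric label noise, there is a linearly separable problem on which minimising the potential does no better than guessing. Their weak classifiers are real-valued, and the proof relies on their unequal magnitudes. They left open whether binary-valued weak classifiers could restore noise tolerance, and gave experimental evidence that they do not.

That question is the first case of a larger one. In practice, boosting adds up trees of some depth $k$ whose nodes are binary tests. Trees with enough leaves for the dimension span all functions, so the population minimiser is then Bayes optimal [5]. On Long and Servedio's own data, trees learn the Bayes predictor, which shows that the failure depends on the model class [12]. Single large trees also have noise tolerance guarantees [3]. To our knowledge, no result identifies the depth at which an ensemble becomes safe. The usual advice is to match depth to the order of interaction in the problem [10], yet larger trees can beat stumps when an additive decision rule is observed through noise [13].

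We therefore ask: *if the clean label is a weighted vote of binary features with margin $\gamma$, how wrong can a convex booster of depth-$k$ trees be?*

*Our first contribution* is the exact answer. Depth and margin matter only through one number $\Gamma_k(\gamma)$ from approximation theory. The distribution of a minimiser's margins obeys two linear constraints and essentially no others (Theorem 1). This gives a formula for the worst-case error (Theorem 2).

*Our second contribution* is the depth threshold that follows. For any fixed potential and noise rate, the worst-case accuracy is $O(k\gamma)$, which can be far below one half. At $k=1$, this settles Long and Servedio's question. For the exponential, logistic and square losses, the least depth that guarantees error $\varepsilon$ is
$$(1+o(1))\,\frac{\ln(1/\varepsilon)}{\ln\frac{1+\gamma}{1-\gamma}}\qquad(\varepsilon\to0).$$
The formula also yields a convex potential, tuned to the margin but not to the exact noise rate, for which stumps suffice.

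*Our third contribution* concerns boosters that do not reach the minimiser. When $k\gamma$ is small, one distribution keeps the error close to one half, or above it, at every iteration and along the whole $\ell_1$ regularisation path (Theorem 3).

Several ingredients have a history. Ben-David et al. [1] study the worst-case error of convex surrogates for linear predictors under adversarial labels. In that setting, polynomial approximation underlies both algorithms [2] and lower bounds [7] for large-margin halfspaces. We also use symmetrisation [14], the duality between polynomial approximation and moment matching (see [4]), and the standard sharing of a bit as a parity.

Section 2 fixes the setting, and Sections 3 to 5 state the results. Section 6 gives an example that can be checked by hand, and Section 7 concludes. All proofs are in the Appendix.

## 2 Definitions and setting

**Sources and ensembles.** A *source* is a distribution of $(x,y)\in\{-1,1\}^n\times\{-1,1\}$, for any $n$. The coordinates of $x$ are the outputs of binary weak classifiers. The source has *margin* $\gamma\in(0,1)$ if some $w$ with $\|w\|_1=1$ satisfies $y\,w\cdot x\ge\gamma$ on its support.

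For $k\ge1$, let $V_k$ be the linear span of decision trees of depth at most $k$ with leaf values in $[-1,1]$. A leaf indicator is a polynomial of degree at most $k$, and a monomial of degree at most $k$ is such a tree. So $V_k$ is the space of polynomials of degree at most $k$ on the cube. It is also the span of trees with at most $k+1$ leaves.

**Potentials and noise.** A *potential* is a convex, differentiable function $\phi:\mathbb R\to\mathbb R$ that is bounded below and has $\phi'(0)<0$. This includes all potentials of [11], as well as the square loss. Labels are flipped independently with probability $\eta\in(0,1/2)$. The noisy risk of $H$ is
$$R(H)=\mathbb E\,\Phi(yH(x)),\qquad \Phi(z)=(1-\eta)\phi(z)+\eta\phi(-z),$$
where expectations are always over the clean source. We work with the *signed weight*
$$g=-\Phi',\qquad g_+=\max(g,0),\qquad g_-=\max(-g,0).$$
The function $g$ is continuous and non-increasing, and $g(0)>0$. Since $\Phi\to\infty$ at both ends of the line, the zeros of $g$ form an interval $[z_1,z_2]\subset(0,\infty)$.

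The quantity we seek is
$$W_k(\gamma)=\sup\ \Pr[yH(x)\le0],$$
where the supremum is over all $n$, all sources with margin $\gamma$, and all minimisers $H$ of $R$ on $V_k$. As in [11], the learner has the entire noisy distribution.

**Boosters.** The *edge* of $h$ at $H$ is the rate at which $h$ decreases the noisy risk:
$$e_H(h)=\mathbb E[g(yH(x))\,y\,h(x)].$$
A *greedy booster* starts from $H_0=0$. At step $t$, it selects a tree of depth at most $k$ that maximises $|e_{H_t}|$, and halts if that maximum is zero. Otherwise $H_{t+1}$ may be any linear combination of the trees selected so far. This covers line search, shrinkage and totally corrective updates. With exact line search, every accumulation point of the iterates minimises $R$ (Lemma A).

## 3 Depth acts only by amplifying the margin

Define the *amplified margin*
$$\Gamma_k(\gamma)=\max\{\rho:\ \text{some odd polynomial }p\text{ of degree}\le k\text{ has }\rho\le p\le1\text{ on }[\gamma,1]\}.$$
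The maximum exists by compactness, and $\gamma=\Gamma_1(\gamma)\le\Gamma_k(\gamma)<1$. Rescaling $p$ shows that
$$E_k(\gamma)=\frac{1-\Gamma_k(\gamma)}{1+\Gamma_k(\gamma)}$$
is the least uniform error of a degree-$k$ approximation to the sign function on $[-1,-\gamma]\cup[\gamma,1]$. The following estimates are of a classical kind.

**Lemma 1.** *Let $s=\operatorname{artanh}\gamma$. Then $\Gamma_k(\gamma)\le k\gamma$ and $e^{-2ks}\le E_k(\gamma)\le1/\cosh(ks)$.*

The proof is in Appendix I.2. For fixed $\gamma$, Eremenko and Yuditskii [9] proved the sharp asymptotics
$$\lim_{j\to\infty}\sqrt j\left(\frac{1+\gamma}{1-\gamma}\right)^{j}E_{2j+1}(\gamma)=\frac{1-\gamma}{\sqrt{\pi\gamma}}.\tag{1}$$

A minimiser over $V_k$ satisfies one optimality condition per monomial. The next theorem shows that only two consequences of these conditions restrict its margins.

**Theorem 1.** *Let $\Gamma=\Gamma_k(\gamma)$.*

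*(i) If $H$ minimises $R$ on $V_k$ for a source with margin $\gamma$, then $z=yH(x)$ satisfies*
$$\mathbb E[z\,g(z)]=0,\qquad \mathbb E\,g_-(z)\ge\Gamma\,\mathbb E\,g_+(z).\tag{2}$$

*(ii) Conversely, let $z$ be a random variable with finitely many values, all rational, that satisfies (2) with strict inequality. Then some source with margin $\gamma$ has a minimiser $H\in V_k$ for which $yH(x)$ is distributed as $z$.*

The proof is in Appendix I.3. The inequality in (2) explains the failure. Examples scored with too much confidence carry negative signed weight. Once this exceeds a $\Gamma$ fraction of the positive weight, it can cancel the edge of every tree.

## 4 The worst-case error has an exact formula

For $r\ge0$ and $\Gamma\in(0,1)$, let
$$A(r)=\max_z\ g_+(z)(z-r),\qquad B(r)=\max_z\ g_-(z)(r-z),$$
$$\Omega(\Gamma)=\inf_{\tau>0}\frac{\max\{A(\Gamma\tau),B(\tau)\}}{g(0)\,\Gamma\tau}.$$
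The function $\Omega$ depends only on $\phi$ and $\eta$, and it is non-increasing.

**Theorem 2.** *For every potential, noise rate, depth $k$ and margin $\gamma$,*
$$\boxed{\,W_k(\gamma)=\frac{\Omega(\Gamma)}{1+\Omega(\Gamma)},\qquad\Gamma=\Gamma_k(\gamma).\,}$$
*The equation $A(\Gamma\tau)=B(\tau)$ has a solution $\tau>0$, and any solution attains the infimum.*

*The value of $W_k$ is unchanged if only strict errors $yH(x)<0$ are counted. If $\phi$ is not affine on any neighbourhood of $0$, it is also unchanged if we count only the points that every minimiser strictly misclassifies.*

The proof is in Appendix I.4. Under the last condition, Lemma A shows that $W_k(\gamma)$ is also the worst-case limiting error of the greedy booster with exact line search.

One upper bound is immediate. Let $z_*$ be a zero of $g$ and take $\tau=z_*/\Gamma$. Then $A(\Gamma\tau)=0$ and $B(\tau)\le|g(\tau)|(\tau-z_*)$, so
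$$W_k(\gamma)\le\Big(\frac1\Gamma-1\Big)\frac{|g(z_*/\Gamma)|}{g(0)}.\tag{3}$$
By Lemma 1, depth $O(\gamma^{-1}\ln(1/\varepsilon))$ therefore suffices for every fixed potential and noise rate.

We give four applications. The corollaries are proved in Appendix I.5.

**Application 1: the square loss.** For $\phi(z)=(1-z)^2$ we have $g(z)=2(z_*-z)$ with $z_*=1-2\eta$. Then $A(r)=(z_*-r)_+^2/2$ and $B(r)=(r-z_*)_+^2/2$, so $\tau=2z_*/(1+\Gamma)$ and
$$W_k(\gamma)=\left(\frac{1-\Gamma}{1+3\Gamma}\right)^2.$$
For example, $\Gamma_6(0.01)=\Gamma_5(0.01)\le0.05$. Trees of depth six can thus misclassify more than 68% of a source with margin $0.01$.

**Application 2: shallow trees.**

**Corollary 1.** *For every $\phi$ and $\eta$, there is a constant $C$ such that $W_k(\gamma)\ge1-Ck\gamma$ for all $k$ and $\gamma$.*

So neither binary weak classifiers nor any fixed depth makes a convex potential noise tolerant. The error tends to 1 as $\gamma\to0$, compared with the $1/2$ obtained in [11] for real-valued features.

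**Application 3: deep trees.** Let $k^*(\gamma,\varepsilon)$ be the least $k$ with $W_k(\gamma)\le\varepsilon$.

**Corollary 2.** *Suppose that $g$ has derivative $-\kappa<0$ at a zero $z_*$. Then, as $E_k(\gamma)\to0$,*
$$W_k(\gamma)=(1+o(1))\,\frac{\kappa z_*}{4g(0)}\,E_k(\gamma)^2.$$
*Moreover, $k^*(\gamma,\varepsilon)=\Theta(\gamma^{-1}\ln(1/\varepsilon))$ uniformly over $\gamma\le1/2$ and $\varepsilon\le\varepsilon_0(\phi,\eta)$. For fixed $\gamma$ and $\varepsilon\to0$,*
$$k^*(\gamma,\varepsilon)\sim\frac{\ln(1/\varepsilon)}{\ln\frac{1+\gamma}{1-\gamma}}.$$

The choice among such potentials affects only the factor in front of $E_k^2$. With $\ell=\ln\frac{1-\eta}{\eta}$, this factor is:

| Potential | $\kappa z_*/(4g(0))$ |
|---|---|
| square | $1/4$ |
| exponential | $\ell\sqrt{\eta(1-\eta)}\,/\,(4-8\eta)$ |
| logistic | $\ell\,\eta(1-\eta)\,/\,(2-4\eta)$ |

**Application 4: a potential for which stumps suffice.** Corollary 1 fixes the potential before the margin, and that order matters. For $\omega>0$, define $\phi_\omega$ by $\phi_\omega(+\infty)=0$ and
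$$\phi_\omega'(z)=-1\quad(z\le0),\qquad\phi_\omega'(z)=-\big(1-\omega\ln(1+z)\big)_+\quad(z\ge0).$$
This is a convex potential in the sense of [11].

**Corollary 3.** *For $\phi_\omega$ and every $\eta\in(0,1/2)$,*
$$W_1(\gamma)\le\frac{\omega\ln(1/\gamma)}{(1-2\eta)\gamma}.$$

Convex losses matched to the value of $\eta$ are known to tolerate random noise [6, 8]. Here a single potential, chosen from $\gamma$, $\varepsilon$ and a bound $\eta_0<1/2$, achieves error $\varepsilon$ at all rates in $(0,\eta_0]$. The zero of its signed weight is exponentially large in $1/\omega$, and we make no claim about speed of convergence.

## 5 Stopping early does not help

A user may stop boosting at the best iteration, or tune a penalty on held-out data. To defeat such a user, the source must be fixed before these choices are made.

**Theorem 3.** *For every $\phi$, $\eta$ and $\delta\in(0,1/2)$, there is $c_0>0$ with the following property. Whenever $k\gamma<c_0$, there is one source with margin $\gamma$ on which each of the following has error at least $1/2-\delta$, even if ties are broken by a fair coin:*

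*(a) every iterate of every greedy booster;*

*(b) for every $\mu>0$, every minimiser of $R(\sum_i\alpha_ih_i)+\mu\sum_i|\alpha_i|$ over finite combinations of trees $h_i$ of depth at most $k$.*

The proof is in Appendix I.6. The constant $1/2$ cannot be raised, because the first tree selected, suitably signed, beats guessing.

The cure by depth needs the noise rate to be constant. Convex surrogates over linear models are known to fail when the rate varies with the example [8]. Our construction extends this to every depth.

**Theorem 4.** *For every $\phi$ and $\eta$, there is $\varepsilon_1>0$ with the following property. For every $k$, there is a source in which one feature equals the label, together with flip probabilities $\eta(x)\in\{\eta/2,\eta\}$, such that every minimiser of the noisy risk on $V_k$ has $\Pr[yH(x)<0]\ge\varepsilon_1$.*

The proof is in Appendix I.7.

## 6 A toy example

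The following source for $k=1$ has two blocks of features and three groups of examples, like the experimental data of [11]. Suppose that $g$ is strictly decreasing with zero $z_*$, and let $\theta=z_*/18$.

The label is uniform and independent of the group. Within each block, the agreements $yx_j$ are uniform subject to the sum shown.

| Group | Probability, up to scale | Sum over 33 features | Sum over 27 other features |
|---|---|---|---|
| 1 | $27/g(-\theta)$ | 1 | −1 |
| 2 | $6/g(9\theta)$ | 1 | 9 |
| 3 | $-1/g(27\theta)$ | 33 | 27 |

The majority of the first block is always correct, with margin $1/33$. Let $H$ be $\theta$ times the sum of the second block. The groups then have total signed weights proportional to $(27,6,-1)$.

Edges in the first block are proportional to $27+6-33=0$. Edges in the second are proportional to $-27+54-27=0$. Constants have zero edge by symmetry. So $H$ is the minimiser, unique on the support, and it misclassifies all of group 1.

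At $\eta=0.1$, group 1 has probability about 60.8% for the exponential loss, 53.0% for the logistic loss and 64.6% for the square loss.

## 7 Discussion and conclusion

Even when the clean decision rule is additive, a standard convex booster needs interactions of order $\gamma^{-1}\ln(1/\varepsilon)$ to be safe from label noise. Under noise, the potential rewards the same finite confidence on every example. Depth lets the ensemble equalise its confidences, and $\Gamma_k(\gamma)$ measures exactly how well it can be guaranteed to do so.

The results concern population risk and worst-case sources, with no bound on the number of features. The boosters we analyse select a tree of largest edge. This is standard for stumps, but deeper trees are usually grown one split at a time. Our lower bounds do not cover that heuristic for $k\ge2$, and its worst-case error remains open.

## References

[1] S. Ben-David, D. Loker, N. Srebro and K. Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. *ICML*, 2012.

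[2] A. Birnbaum and S. Shalev-Shwartz. Learning halfspaces with the zero-one loss: time-accuracy tradeoffs. *NIPS*, 2012.

[3] G. Blanc, J. Lange, A. Malik and L.-Y. Tan. Popular decision tree algorithms are provably noise tolerant. *ICML*, 2022.

[4] A. Bogdanov, Y. Ishai, E. Viola and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.

[5] L. Breiman. Population theory for boosting ensembles. *Annals of Statistics* 32, 2004.

[6] T. Bylander. Learning linear threshold functions in the presence of classification noise. *COLT*, 1994.

[7] A. Daniely, N. Linial and S. Shalev-Shwartz. The complexity of learning halfspaces using generalized linear methods. *COLT*, 2014.

[8] I. Diakonikolas, T. Gouleakis and C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. *NeurIPS*, 2019.

[9] A. Eremenko and P. Yuditskii. Uniform approximation of sgn x by polynomials and entire functions. *Journal d'Analyse Mathématique* 101, 2007.

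[10] J. Friedman, T. Hastie and R. Tibshirani. Additive logistic regression: a statistical view of boosting. *Annals of Statistics* 28, 2000.

[11] P. M. Long and R. A. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning* 78, 2010.

[12] Y. Mansour, R. Nock and R. C. Williamson. What killed the convex booster? arXiv:2205.09628, 2022.

[13] D. Mease and A. Wyner. Evidence contrary to the statistical view of boosting. *JMLR* 9, 2008.

[14] M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

# Appendix

## I Supplementary proofs

### I.1 Optimality conditions

In this subsection, functions are identified with their restrictions to the finite support of the source.

**Lemma A.**

*(i) Minimisers of $R$ on $V_k$ exist. A function $H\in V_k$ is one if and only if $e_H$ vanishes on $V_k$.*

*(ii) Any two minimisers $H,H'$ satisfy $g(yH)=g(yH')$ on the support.*

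*(iii) With exact line search, the greedy booster's iterates are bounded, and each accumulation point is a minimiser. If the booster halts, it does so at a minimiser.*

*Parts (i) and (ii) also hold when the noise rate depends on $x$, with $g$ taken at the local rate.*

*Proof.* The risk is convex, differentiable and coercive on a finite-dimensional space. Its derivative at $H$ is $-e_H$. This gives (i), and the claim about halting.

For (ii), put $z=yH$ and $z'=yH'$. Convexity gives $\Phi(z')\ge\Phi(z)-g(z)(z'-z)$. Both sides have the same expectation by (i), so equality holds pointwise. The tangent to $\Phi$ at $z$ therefore also touches it at $z'$, and $g(z')=g(z)$. Neither argument uses a constant noise rate.

For (iii), the risk never increases, so the iterates are bounded. Suppose $H_{t_i}\to H$. The set of trees is compact, so we may assume that the selected trees converge to some $h$. Then $h$ maximises $|e_H|$ among trees. If $e_H(h)\ne0$, some $\alpha$ has $R(H+\alpha h)<R(H)$. Line search then gives $R(H_{t_i+1})<R(H)$ for large $i$, contradicting $R(H_t)\downarrow R(H)$. ∎

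### I.2 Proof of Lemma 1

Let $T_d$ be the Chebyshev polynomial of degree $d$, and put
$$C_d(u)=T_d\Big(\frac{1+\gamma^2-2u}{1-\gamma^2}\Big).$$
Then $|C_d|\le1$ on $[\gamma^2,1]$, and $C_d(u)\ge C_d(0)=\cosh(2ds)$ for $u\le0$. By Chebyshev's extremal property, every polynomial of degree at most $d$ that is bounded by 1 on $[\gamma^2,1]$ has absolute value at most $C_d(0)$ at $0$.

Let $p$ attain $\Gamma=\Gamma_k(\gamma)$. Write $p(t)^2=P(t^2)$, where $\deg P\le k$ and $P(0)=0$. Applying the extremal property to $(1+\Gamma^2-2P)/(1-\Gamma^2)$ gives
$$\cosh(2\operatorname{artanh}\Gamma)=\frac{1+\Gamma^2}{1-\Gamma^2}\le\cosh(2ks).$$
Hence $\Gamma\le\tanh(ks)\le k\gamma$, and $E_k=e^{-2\operatorname{artanh}\Gamma}\ge e^{-2ks}$.

For the remaining bound, take $d=\lceil k/2\rceil$ and
$$q(t)=\frac2\pi\int_0^\infty\frac{t}{t^2+r^2}\Big(1-\frac{C_d(t^2)}{C_d(-r^2)}\Big)\,dr.$$
The integrand is an odd polynomial in $t$ of degree at most $2d-1\le k$. Its coefficients are continuous in $r$ and are $O(r^{-2})$ at infinity. So $q$ is also an odd polynomial of degree at most $k$.

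For $t>0$ we have $\frac2\pi\int_0^\infty\frac{t}{t^2+r^2}\,dr=1$. It follows that $|1-q(t)|\le1/\cosh(2ds)\le1/\cosh(ks)$ on $[\gamma,1]$. ∎

### I.3 Proof of Theorem 1

**Part (i).** The condition $e_H(H)=0$ is the equality in (2). Let $p$ attain $\Gamma$, let $w$ witness the margin, and put $h(x)=p(w\cdot x)\in V_k$. Since $p$ is odd, $yh(x)=p(y\,w\cdot x)\in[\Gamma,1]$ on the support. Therefore
$$0=e_H(h)\ge\Gamma\,\mathbb Eg_+(z)-\mathbb Eg_-(z).$$

**Part (ii).** We first build the features that carry the margin. Write $\chi_S(v)=\prod_{i\in S}v_i$, let $\bar v$ be the mean of the coordinates of $v$, and let $U_n=\{v\in\{-1,1\}^n:\bar v\ge\gamma\}$.

**Lemma B.** *If $\Gamma_k(\gamma)<\rho_0\le1$, then for some $n$ there are distributions $Q,Q'$ on $U_n$ with*
$$\mathbb E_{Q'}\chi_S=\rho_0\,\mathbb E_Q\chi_S\quad\text{for all }S\text{ of odd size at most }k.\tag{4}$$

*Proof.* Let $M_n$ be the convex hull of the vectors $(\chi_S(v))_S$ for $v\in U_n$, indexed by these sets $S$. Suppose that $M_n$ and $\rho_0M_n$ are disjoint for every $n$. Strict separation gives an odd polynomial $q$ of degree at most $k$ with
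$$\min_{U_n}q>\rho_0\max_{U_n}q.$$
Since $\rho_0\le1$, this forces the maximum to be positive. After scaling, $\rho_0<q\le1$ on $U_n$.

By symmetrisation [14], the average of $q$ over all permutations of the coordinates equals $p_n(\bar v)$, for a univariate polynomial $p_n$ of degree at most $k$. Since $q$ is odd, we may replace $p_n$ by its odd part. Thus $\rho_0<p_n\le1$ at every point $-1+2i/n$ of $[\gamma,1]$.

Choose $k+1$ of these points that converge to distinct limits as $n\to\infty$. Lagrange interpolation shows that the coefficients of $p_n$ stay bounded. A subsequence therefore converges to an odd polynomial $p$ with $\rho_0\le p\le1$ on $[\gamma,1]$. This contradicts $\rho_0>\Gamma_k(\gamma)$. ∎

For each $\lambda\in[\rho_0,1]$, some mixture $Q_\lambda$ of $Q$ and $Q'$ satisfies (4) with $\lambda$ in place of $\rho_0$.

**The construction.** Fix $Q,Q'$ satisfying (4). Let $z$ take finitely many rational values, and let $u$ be a function of $z$ with
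$$\mathbb E[uz]=0,\qquad \rho:=\frac{\mathbb Eu_-}{\mathbb Eu_+}\in[\rho_0,1].\tag{5}$$
Set $\lambda=\rho_0$ where $u\ge0$, and $\lambda=\rho_0/\rho$ where $u<0$. Then $\mathbb E[u\lambda]=0$.

Choose a positive integer $L$ such that $Lz$ is always an even integer, and a positive even integer $N\ge\max|Lz|$. Generate an example as follows.

1. Draw $z$, and independently a uniform label $y$.
2. Draw $v$ from $Q_\lambda$. The *informative features* are $x^0=yv$.
3. Draw $c\in\{-1,1\}^N$ uniformly subject to $\sum_jc_j=Lz$.
4. For each $j\le N$, draw a *block* of $k$ further features uniformly subject to their product being $yc_j$. Call that product $f_j$.

Each draw uses fresh randomness. The feature vector consists of $x^0$ and the $N$ blocks.

**Lemma C.** *This source has margin $\gamma$. The function $H^*=L^{-1}\sum_jf_j$ lies in $V_k$ and satisfies $yH^*=z$. Moreover, $\mathbb E[u\,y\,h]=0$ for all $h\in V_k$.*

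*Proof.* The uniform vote over $x^0$ has margin $\bar v\ge\gamma$. Each $f_j$ has degree $k$, and $yH^*=L^{-1}\sum_jc_j=z$.

It remains to check each monomial $h$ of degree at most $k$. There are three cases.

- *$h$ contains a nonempty proper part of some block.* Given all variables outside that block, these bits are independent and uniform. The expectation is zero.
- *$h$ contains a whole block.* Then $h=f_j$ by the degree bound, and $\mathbb E[uyh]=\mathbb E[uc_j]=(L/N)\,\mathbb E[uz]=0$.
- *$h=\chi_S(x^0)$, with $S$ possibly empty.* Then $yh=y^{|S|+1}\chi_S(v)$. For even $|S|$, the expectation vanishes because $y$ is independent of $(z,v)$. For odd $|S|$, it equals $\mathbb E[u\lambda]\,\mathbb E_Q\chi_S=0$. ∎

Now take $z$ as in part (ii), and let $u=g(z)$. The strict inequality gives $\mathbb Eu_->0$. The equality in (2) gives
$$z_2\,\mathbb Eu_-\le\mathbb E[zu_-]=\mathbb E[zu_+]\le z_1\,\mathbb Eu_+.\tag{6}$$
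Hence $\Gamma<\rho\le1$. Apply Lemma B with $\rho_0=\rho$, and then the construction. By Lemmas C and A, $H^*$ is a minimiser. ∎

### I.4 Proof of Theorem 2

**Upper bound.** Fix $\tau>0$, let $m=\max\{A(\Gamma\tau),B(\tau)\}$, and define
$$K(z)=g_+(z)(\Gamma\tau-z)+g_-(z)(z-\tau).$$
At most one of the two terms is nonzero, so $K\ge-m$ everywhere. For $z\le0$, we have $K(z)\ge g(0)\Gamma\tau$. For the margins of a minimiser, (2) gives
$$\mathbb EK(z)=\tau\big(\Gamma\,\mathbb Eg_+(z)-\mathbb Eg_-(z)\big)-\mathbb E[zg(z)]\le0.\tag{7}$$
So $\varepsilon=\Pr[z\le0]$ satisfies $\varepsilon g(0)\Gamma\tau\le(1-\varepsilon)m$. Hence
$$W_k(\gamma)\le\frac{m}{m+g(0)\Gamma\tau}.\tag{8}$$

**Lower bound.** The functions $A$ and $B$ are continuous. We have $A(0)>0=B(0)$, while $A(\Gamma\tau)=0<B(\tau)$ for large $\tau$. So some $\tau>0$ satisfies $A(\Gamma\tau)=B(\tau)=m$. We show that (8) is an equality at any such $\tau$. Since (8) holds for all $\tau$, this proves the formula and the claim about the infimum.

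The case $m=0$ is immediate. Otherwise, let $a^*$ and $b^*$ attain $A(\Gamma\tau)$ and $B(\tau)$. Then
$$g(a^*)>0>g(b^*),\qquad a^*>\Gamma\tau>\Gamma b^*>0.$$
For parameters $(\zeta,a,b,\rho)$ near $(0,a^*,b^*,\Gamma)$, put
$$X=\frac{a/\rho-b}{a-\zeta},\qquad Y=\frac{b-\zeta/\rho}{a-\zeta}.$$
Both are positive at the limiting parameters, and hence nearby. They satisfy $X+Y=1/\rho$ and $X\zeta+Ya=b$.

Let $z$ take the values $\zeta,a,b$ with probabilities proportional to
$$\frac X{g(\zeta)},\qquad\frac Y{g(a)},\qquad\frac1{|g(b)|}.$$
Then $\mathbb E[zg(z)]=0$ and $\mathbb Eg_-(z)=\rho\,\mathbb Eg_+(z)$.

At the limiting parameters, (7) is an equality. Also $K(0)=g(0)\Gamma\tau$ and $K(a^*)=K(b^*)=-m$. So the first atom has probability exactly equal to the right side of (8).

The probabilities are continuous in the parameters. Approach the limit with $\zeta<0$, with $\zeta,a,b$ rational, and with $\rho>\Gamma$. Theorem 1(ii) realises each of these laws, and the first atom consists of strict errors. This proves equality in (8), also when only strict errors are counted.

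Finally, for $\zeta<0$,
$$g(\zeta)-g(0)=(1-\eta)\big(\phi'(0)-\phi'(\zeta)\big)+\eta\big(\phi'(-\zeta)-\phi'(0)\big).\tag{9}$$
This is positive unless $\phi$ is affine on $[\zeta,-\zeta]$. When it is positive, Lemma A(ii) forces every minimiser to have a negative margin on the first atom. ∎

### I.5 Proofs of the corollaries

Let $\tau$ and $m$ satisfy $A(\Gamma\tau)=B(\tau)=m$.

**Corollary 1.** We have $B(\tau)\le A(0)$, and $B(r)\to\infty$ as $r\to\infty$. So $\tau\le\tau_0$ for a constant $\tau_0$ depending only on $\phi$ and $\eta$.

If $\Gamma\tau_0\le z_1/2$, then $m\ge A(z_1/2)>0$, and so $1-W_k\le g(0)\tau_0\Gamma/A(z_1/2)$. Otherwise, $1-W_k\le1\le2\tau_0\Gamma/z_1$. Both bounds are $O(k\gamma)$ by Lemma 1. ∎

**Corollary 2.** The zero $z_*$ is unique. If $m$ were zero, we would have $\Gamma\tau\ge z_*\ge\tau$, which is impossible. So $m>0$ and $\Gamma\tau<z_*<\tau$.

Put $d=z_*-\Gamma\tau$ and $d'=\tau-z_*$. Both tend to zero as $\Gamma\to1$, and
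$$m=\max_{0\le t\le d}g(z_*-t)(d-t)\sim\frac{\kappa d^2}{4}.$$
The same computation for $B$ gives $m\sim\kappa d'^2/4$, so $d\sim d'$. Since $d+d'=(1-\Gamma)\tau\sim2E_kz_*$, we obtain $m\sim\kappa z_*^2E_k^2/4$. Theorem 2 now gives the first claim.

The worst-case error is a non-increasing function of $\Gamma$ and is at most 1. So the first claim extends to $cE_k^2\le W_k\le CE_k^2$ for all $k$ and $\gamma$, with positive constants depending on $\phi$ and $\eta$. Lemma 1 then gives
$$c\,e^{-4ks}\le W_k(\gamma)\le4C\,e^{-2ks}.$$
As $s=\Theta(\gamma)$ for $\gamma\le1/2$, this is the uniform estimate for $k^*$.

For fixed $\gamma$, equation (1) and the identity $E_{2j+2}=E_{2j+1}$ give $\ln(1/W_k)\sim k\ln\frac{1+\gamma}{1-\gamma}$. This proves the last claim. ∎

**Corollary 3.** For $z\ge0$, we have $g(z)=(1-\eta)(1-\omega\ln(1+z))_+-\eta$. Thus $g(0)=1-2\eta$, and
$$|g(z_*/\gamma)|\le\omega\ln\frac{1+z_*/\gamma}{1+z_*}\le\omega\ln\frac1\gamma.$$
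Apply (3) with $\Gamma_1(\gamma)=\gamma$. ∎

### I.6 Proof of Theorem 3

**The source.** Fix rationals $0<a<z_1$ and $b>z_2$. Let $z=0$ with probability $1-2\delta$. Divide the remaining mass between $a$ and $b$ so that $\mathbb E[zg(z)]=0$. With $u=g(z)$, equation (6) gives $\rho=\mathbb Eu_-/\mathbb Eu_+\in(0,1]$.

Choose $L$, $N$ and the law of $c$ as in the construction. These do not depend on $k$ or $\gamma$. Note that $z=L^{-1}\sum_jc_j$ is a linear function of $c$.

Linear functions $c\mapsto d\cdot c$ have finitely many sign patterns, with values in $\{-,0,+\}$, on the support of $c$. For each pattern, fix a vector $d$ that realises it, scaled so that $|d\cdot c|\ge1$ wherever $d\cdot c\ne0$. Let $C_0\ge1$ bound the $\ell_1$ norms of these vectors, and set
$$c_0=\rho_0=\frac{\rho}{2C_0}.$$
If $k\gamma<c_0$, then $\Gamma_k(\gamma)<\rho_0$ by Lemma 1. So Lemma B and the construction apply, and $\lambda\le1/(2C_0)$ everywhere.

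**Lemma D.** *Let $H=\sum_j\alpha_jf_j$ and $e^*=\max_j|e_H(f_j)|$. Every tree $h$ of depth at most $k$ has $|e_H(h)|\le e^*$. If $e^*>0$, equality requires $h=\pm f_j$ for some $j$.*

*Proof.* We have $yH=\alpha\cdot c$. Put $\Delta=g(\alpha\cdot c)-g(z)$, which is a function of $c$. By Lemma C,
$$e_H(h)=\mathbb E[\Delta\,y\,h]\qquad(h\in V_k).$$

*Step 1: the edges of the $f_j$ control $\Delta$.* Since $g$ is non-increasing, $\Delta$ has the sign of the linear function $z-\alpha\cdot c$ wherever $\Delta\neq0$. Let $d$ be the fixed vector with that function's sign pattern. Then
$$\mathbb E|\Delta|\le\mathbb E[\Delta\,d\cdot c]=\sum_jd_j\,e_H(f_j)\le C_0e^*.$$

*Step 2: functions of the informative features.* Let $q(x^0)$ have degree at most $k$, with $|q|\le M$ on the cube. Its odd part $q_o(v)=(q(v)-q(-v))/2$ is also bounded by $M$. By the choice of $Q_\lambda$,
$$\mathbb E[y\,q(x^0)\mid c]=\lambda\,\mathbb E_Q\,q_o.$$
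With Step 1, this gives $|e_H(q)|\le M\,\mathbb E|\Delta|/(2C_0)\le Me^*/2$.

*Step 3: arbitrary trees.* We may assume that no path of $h$ repeats a feature. Call a leaf *full* if its path reads all $k$ bits of one block. Such a path reads nothing else and includes the root, so all full leaves concern the same block $j$. Let $\pi$ be $2^{-k}$ times the number of full leaves. Write $h=h'+h''$, where $h'$ is supported on the full leaves and $h''$ on the others.

Given $(y,c,v)$, a full leaf whose bits have product $\sigma$ is reached with probability $2^{-k}(1+\sigma f_j)$. So the conditional expectation of $h'$ is a constant plus $\beta f_j$, with $|\beta|\le\pi$. Constants have zero edge, because $y$ is independent of $c$.

Every other path reads fewer than $k$ bits of each block, and those bits are conditionally independent and uniform. So the conditional expectation of $h''$ equals its average over fully uniform block bits. This is a polynomial in $x^0$ of degree at most $k$, bounded by $1-\pi$. By Step 2,
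$$|e_H(h)|\le|\beta|e^*+(1-\pi)e^*/2\le e^*.$$
If $e^*>0$, equality forces $|\beta|=\pi=1$, which means that $h=\pm f_j$. ∎

**Part (a).** By Lemma D and induction, the booster selects only trees $\pm f_j$. So every iterate is a function of $(f_1,\dots,f_N)=yc$.

Given $z=0$, the vectors $c$ and $-c$ have the same law, so $yc$ is independent of $y$. Any prediction based on $yc$ and independent coins errs with probability $1/2$ on this event. The event has probability $1-2\delta$, which proves (a).

**Part (b).** Let $H=\sum_j\alpha_jf_j$ minimise the penalised risk among combinations of the $f_j$. Its optimality conditions give $e^*\le\mu$ and $e_H(H)=\mu\|\alpha\|_1$. For any ensemble $H'=\sum_i\alpha'_ih_i$, convexity gives $R(H')\ge R(H)-e_H(H'-H)$. Therefore
$$R(H')+\mu\|\alpha'\|_1\ \ge\ R(H)+\mu\|\alpha\|_1+\sum_i\big(\mu|\alpha_i'|-\alpha'_i\,e_H(h_i)\big).$$
By Lemma D, each term of the sum is nonnegative. A term is positive if $\alpha_i'\ne0$ and $h_i$ is not one of the $\pm f_j$. Every penalised minimiser thus uses only the $\pm f_j$, and the argument of part (a) applies. ∎

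### I.7 Proof of Theorem 4

Let $g$ be the signed weight at rate $\eta$. The signed weight at rate $\eta/2$ is $\tilde g=(g-\phi')/2$. Since $g(z_2)=0$, we have $(1-\eta)\phi'(z_2)=\eta\phi'(-z_2)<0$, and so $\tilde g(z_2)>0$. By continuity, there are rationals $z_2<b<a$ with $g(b)<0<\tilde g(a)$.

As $\phi$ is bounded below and $\phi'(0)<0$, it is not affine on the whole line. By (9), some rational $\zeta<0$ has $g(\zeta)>g(0)$.

Let $z$ take the values $\zeta,b,a$, and let $u$ equal $g(\zeta),g(b),\tilde g(a)$ respectively. Give these values probabilities proportional to
$$\frac{a-b}{g(\zeta)},\qquad\frac{a-\zeta}{|g(b)|},\qquad\frac{b-\zeta}{\tilde g(a)}.$$
Then $\mathbb Eu=\mathbb E[uz]=0$, so (5) holds with $\rho=\rho_0=1$. Condition (4) holds with a single informative feature and $Q=Q'$ concentrated on $v=1$. The construction therefore has $x^0=y$.

Since $z=yH^*$ is a function of the features, we may flip labels at rate $\eta/2$ where $z=a$ and at rate $\eta$ elsewhere. Then $u$ is the local signed weight of $H^*$. By Lemmas C and A, $H^*$ is a minimiser, and every minimiser has a negative margin where $z=\zeta$. The probability $\varepsilon_1$ of that event does not depend on $k$. ∎
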